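# Threshold Saturation for Fixed High-Rate Protographs on the Erasure Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Threshold saturation is proved for time-invariant spatially coupled LDPC codes built from one fixed protograph and used on the binary erasure channel. The base matrix is $[\,l\ \cdots\ l\,]$ with $k$ columns, where $l\ge3$ is arbitrary and $k$ exceeds a large absolute constant. Each column is spread along an arithmetic progression with stride between $m$ and $2m$. For large $m$ and all but a fraction $e^{-\Omega(k)}$ of the stride vectors, the belief propagation threshold of the long chain is within a factor $1-O(m^{-2})$ of the MAP threshold of the $(l,kl)$-regular ensemble, uniformly in the degrees. Letting $l$ grow gives capacity-achieving ensembles of rate $1-1/k$. The proof shows that a Diophantine condition on the strides forces a stalled decoding wave to be regular down to the scale of one position.

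## I. Introduction

Coupling regular low-density parity-check (LDPC) codes into a terminated chain raises their belief propagation (BP) threshold almost to the maximum-a-posteriori (MAP) threshold [2]. When edges are spread at random over a growing window, the remaining gap tends to zero [3]–[6]. This is threshold saturation. A recent version admits general random spreadings that become asymptotically invariant under a shift [7].

Practical spatially coupled (SC) codes are built differently. One takes a protograph, gives each of its edges a delay, and repeats this pattern at every position [8], [9]. Stinner and Olmos [1] found that such codes outperform random ones at finite length. They noted that the capacity proofs cover only random constructions, and they proposed comparing different coupled protographs obtained from the same regular code. The first question in such a comparison is whether any choice of delays removes the gap to the MAP threshold. To our knowledge, the evidence for a fixed protograph has been numerical only [8].

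The difficulty is that a fixed protograph has a fixed number of delays, however large the memory is. Its density evolution never acquires a smoothing kernel. The decoding wave may therefore develop jumps and stop below the MAP threshold. This effect underlies the wiggles seen in [3], [10], and is called pinning in lattice dynamics [11]. Memory alone does not help, since multiplying all delays by a common factor merely interleaves copies of the same chain.

In this paper we show that suitable delays do remove the gap on the binary erasure channel (BEC). The result holds for the regular protographs of [1] with any variable degree $l\ge3$ and any rate $1-1/k$ with $k$ sufficiently large. We also prove, for these ensembles, a lower bound on the decoding speed that is linear in the gap to the threshold.

The area inequality used below follows [6], and the converse is the potential argument of [5]. Dividing a linearized equation by a positive solution and then using a Diophantine condition is an idea from KAM theory, due to Kozlov [12] and Moser [13]. Our induction over finite differences is in the spirit of Katznelson and Ornstein [14]. No theorem of KAM theory is needed.

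## II. Constructing Strided SC-LDPC Code Ensembles

### A. The $(l,r,L,\mathbf t)_{\mathcal P}$ ensemble

Let $l\ge3$ and $r=kl$, and choose *strides* $\mathbf t\in\{m,\dots,2m-1\}^k$. There is one check node per position. Each position $u\in\{1,\dots,L\}$ carries $k$ variable nodes, and variable node $(v,u)$ is joined to the check nodes at
$$u,\quad u+t_v,\quad\dots,\quad u+(l-1)t_v .$$
This is a time-invariant edge spreading of the $1\times k$ base matrix $[\,l\ \cdots\ l\,]$. For $m=1$ it is the $(l,r,L)_{\mathcal P}$ protograph of [1]. A code is a random lift with $M$ bits per position. Its design rate is at least $1-(1+2lm/L)/k$.

### B. The BP and MAP thresholds

We label an edge by its type $e=(v,i)$, $0\le i<l$, and by the position $s$ of its check node. As $M\to\infty$, the final state of peeling or BP decoding is described by the largest solution in $[0,1]$ of the density evolution equations [15]
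$$x_{v,i}(u+it_v)=\epsilon_u\prod_{j\ne i}y_{v,j}(u+jt_v),\qquad y_e(s)=1-\prod_{f\ne e}\bigl(1-x_f(s)\bigr).\tag{1}$$
Here $\epsilon_u=\epsilon$ for $1\le u\le L$, and $\epsilon_u=0$ otherwise. The largest solution is the limit of the iteration started from all ones.

The BP threshold is the supremum of those $\epsilon$ for which this solution is zero. It is nonincreasing in $L$, and we write $\epsilon^*(\mathbf t)$ for its limit as $L\to\infty$.

For the uncoupled $(l,r)$-regular ensemble, put $\bar y(x)=1-(1-x)^{r-1}$, $\bar\epsilon(x)=x/\bar y(x)^{l-1}$, and
$$U(x)=(r-k)x\bar y(x)-\bigl[(1-x)^r-1+rx\bigr]=1-kx-(1-x)^{r-1}\bigl(1+(r-1-k)x\bigr).\tag{2}$$
It is known that $U$ has a unique zero $x^{\rm MAP}$ in $(0,1]$, and that the MAP threshold is $\epsilon^{\rm MAP}=\bar\epsilon(x^{\rm MAP})<1/k$ [3], [16].

### C. Admissible strides and main results

Call $\mathbf t$ *$\zeta$-admissible* if it satisfies two conditions.

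**(E)** For every interval of integers $J\subset[m,2m)$,
$$\Bigl|\tfrac1k\#\{v:t_v\in J\}-\tfrac{|J|}{m}\Bigr|\le\zeta .$$

**(D)** For all real $\omega$ with $1/(4m)\le\omega\le1/2$,
$$\frac1k\sum_v\sin^2(\pi\omega t_v)\ge10^{-6}(m\omega)^{-1/1000}.$$

**Theorem 1.** *There are positive absolute constants $k_0,m_0,\zeta,C$ such that the following holds for all $l\ge3$, $k\ge k_0$ and $m\ge m_0$.*

*(a) Every $\zeta$-admissible $\mathbf t$ satisfies*
$$(1-C/m^2)\,\epsilon^{\rm MAP}\le\epsilon^*(\mathbf t)\le\epsilon^{\rm MAP}.\tag{3}$$

*(b) The fraction of stride vectors that are not $\zeta$-admissible is at most $Ce^{-k/C}<1$.*

Thus the gap vanishes as $m\to\infty$ while the base matrix stays fixed. The same holds for the all-ones $l\times r$ base matrix: it is an $l$-fold cover of $[\,l\ \cdots\ l\,]$, and lifting the delays leaves (1) unchanged.

**Corollary 1.** *Fix $k\ge k_0$. For every $0<\eta<1/2$ there is a strided ensemble with $l=O(\log(1/\eta))$ and $m=O(\eta^{-1/2})$ whose design rate is at least $1-(1+\eta)/k$ and whose BP threshold is at least $(1-\eta)/k$.*

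**Theorem 2.** *In the setting of Theorem 1(a), let $\epsilon=(1-\Delta)\epsilon^{\rm MAP}$ with $C/m\le\Delta<1$. Density evolution brings all erasure probabilities below any fixed positive level within $CL/(m\Delta)+n_0$ iterations, where $n_0$ does not depend on $L$.*

Theorem 2 is a one-sided counterpart of the linear steady-state law $\hat c_1(*)\approx\gamma\Delta_\epsilon$ observed in [1].

Throughout, $k\ge100$ and $m\ge10$. The letters $c,C$ denote positive absolute constants that may change from line to line. The named constants are chosen in the order $l_0$, $B$, $A$, $\delta_0$, and finally $\zeta,k_0,m_0$. The constants $c,C$ in Sections III and IV do not depend on the last four.

*Proof of Theorem 1(b).* Choose the strides independently and uniformly. By the Dvoretzky–Kiefer–Wolfowitz inequality, (E) fails with probability at most $2e^{-k\zeta^2/2}$.

Suppose that (D) fails at $\omega$. By Markov's inequality, at least $0.9k$ indices satisfy
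$$\operatorname{dist}(\omega t_v,\mathbb Z)\le0.0016\,(m\omega)^{-1/2000}.$$
Let $v_0$ be one of them, and let $n$ be the integer nearest to $\omega t_{v_0}$. Then $1\le n<t_{v_0}$ and $n\le3m\omega$. All these indices therefore satisfy
$$\operatorname{dist}(nt_v/t_{v_0},\mathbb Z)\le\eta_n:=0.005\,n^{-1/2000}.$$

Let $q\in[2,2m]$ be the reduced denominator of $n/t_{v_0}$. If $\eta_n<1/q$, the last condition says that $q$ divides $t_v$. Otherwise it allows at most $3\eta_nq$ residues modulo $q$, each of probability at most $1/q+1/m\le3/q$. Since $\binom{k}{\lceil0.9k\rceil}\le e^{0.33k}$, condition (D) fails with probability at most
$$e^{0.33k}\sum_{q\ge2}\min(0.6,3/q)^{0.9k}+k2^k\sum_{n\ge1}(9\eta_n)^{0.9k-1}.$$
For large $k$ this is at most $Ce^{-ck}$. ∎

## III. Expected Graph Evolution at a Stalled Wave

### A. Fronts

Write $X(s)=\sum_ex_e(s)$ and $Q(s)=\prod_e(1-x_e(s))$. A *front* is a solution of (1) on all of $\mathbb Z$, with a constant parameter $\epsilon_u=\epsilon\le1/k$, such that every $x_e$ and $y_e$ is nondecreasing in $s$ and
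$$X(-1)\le1/8\le X(0).$$
We often use $y_e\le X$, $Q\le1-y_e\le2Q$ and $e^{-2X}\le Q\le e^{-X}$.

**Lemma 1.** *If $\epsilon^*(\mathbf t)<\epsilon\le1/k$, there is a front with parameter at most $\epsilon$.*

*Proof.* Take the largest solution of (1) for the ramp $\epsilon_u=\epsilon\min(1,\max(u,0)/n)$. It is nondecreasing, because every iterate is, and it vanishes for $s\le0$. It dominates a translate of a nonzero solution for some finite chain.

Its limit at $+\infty$ is thus a nonzero constant solution. There $Y=\max_ey_e$ satisfies $0<Y\le X\le lY^{l-1}$, so $X\ge l^{-1/(l-2)}\ge1/3$. Translate the solution so that $X$ crosses $1/8$ at the origin. A pointwise subsequential limit as $n\to\infty$ is a front. ∎

For the rest of Sections III and IV, fix a $\zeta$-admissible $\mathbf t$ and a front with parameter $\epsilon$. We will show that this front has no step larger than $C/m$.

**Lemma 2.** *(a) We have $k\epsilon\ge c$. For $s<0$, $X(s)\le Ce^{-c|s|/m}$. For $s\ge0$, $y_e(s)\ge1/10$ and $X(s)\ge c\min(l,s/m)$.*

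*(b) For every integer $n\ge0$, $X(nm)\le n+2$. Moreover, any set of inputs $y$ of one variable node that lie at positions $\ge-nm$ has product at least $c_n>0$, where $c_n$ depends only on $n$.*

*Proof.* Consider an edge $(v,i)$ at $s<-4m$. At least $\max(i,2)$ other edges of its variable node lie at positions $\le s+4m$. Hence
$$X(s)\le\sum_iX(s+4m)^{\max(i,2)}\le\tfrac12X(s+4m),$$
which gives the decay on the left.

At the origin, $x_{v,i}(0)\le\epsilon8^{-i}\prod_{j=1}^{l-1-i}(1-Q(2jm))$. Treating $i\le1$ and $i\ge2$ separately gives
$$\frac18\le\frac98\,k\epsilon\exp\Bigl(-\sum_{j=1}^{l-2}Q(2jm)\Bigr)+\frac1{56}.$$
Therefore $k\epsilon\ge c$ and, by monotonicity, $\sum_{j=0}^{l-1}Q(jm)\le C$.

For $s\ge0$ we have $y_e\ge1-e^{-(1/8-\epsilon)}\ge1/10$, and hence $y_e\ge e^{-6Q}$. The inputs of a variable node at nonnegative positions thus have product at least $c$. A check node at $s\ge0$ has at least $k\min(l,s/(2m))$ neighbors at nonnegative positions. Each contributes at least $c/k$ to $X(s)$. This proves (a).

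For (b), note that $X(nm)\le\sum_i\min(1,8^{n-i})\le n+2$. The product bound has been proved for $n=0$. If it holds for $n$, then $x_{v,0}(s)\ge\epsilon c_n$ for all $v$ and all $s\ge-(n+1)m$. This bounds every $y_e(s)$ below in that range. A variable node has at most one edge in $[-(n+1)m,-nm)$, so the bound holds for $n+1$. ∎

### B. Increments

Let $1\le d\le m$ be an integer and put $\delta=d/m$. A superscript $+$ denotes evaluation at $s+d$. Define
$$a_e=x_e^+-x_e,\quad b_e=y_e^+-y_e,\quad h=h_d=X^+-X,\quad g=Q-Q^+,\quad w=\frac{Q}{(1-\epsilon)^2}.$$
We index the edges of a given variable node by $i,j$, and those of a given check node by $e,f$. Subtracting two copies of (1) gives
$$a_i=\sum_{j\ne i}V_{ij}b_j,\qquad b_e=\sum_{f\ne e}W_{ef}a_f,\tag{4}$$
with the symmetric nonnegative coefficients
$$V_{ij}=\epsilon\int_0^1\prod_{n\ne i,j}(y_n+\xi b_n)\,d\xi,\qquad W_{ef}=\int_0^1\prod_{n\ne e,f}(1-x_n-\xi a_n)\,d\xi .$$
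From $W_{ef}\le w$ and $1-y_e=Q/(1-x_e)$ we get the first two of the following bounds. The other two follow from the definition of $Q$:
$$b_e\le wh,\qquad g-2\epsilon\le b_e\le2g,\qquad Q(1-e^{-h})\le g\le h,\qquad\sum_sg(s)\le d.\tag{5}$$

The next definitions keep all estimates uniform in $l$. For a variable node $\nu=(v,u)$, let $N_\nu$ be the number of its edges at negative positions. Put
$$S_\nu=\sum_jw(u+jt_v),\qquad\Gamma_\nu=4^{-N_\nu}(S_\nu+S_\nu^2),\qquad b_\nu=\sum_jb_j\le S_\nu\sup h.$$
Let $\hat y(s)=\min(1,X(s+m))$, so that $y_e^+\le\hat y$. Any product of $\hat y$ over all but at most four edges of $\nu$ is at most $8^{5-N_\nu}$.

By Lemma 2, $S_\nu\le C(1+N_\nu)$. If $u\ge0$, then $S_\nu\le C(e^{-cu/m}+le^{-cl})$. If $u<0$, then $N_\nu\ge\min(l,|u|/(2m))$. Consequently
$$\Gamma_\nu\le C2^{-N_\nu},\qquad\Gamma_\nu\le C\bigl(e^{-c|u|/m}+e^{-cl}\bigr).\tag{6}$$
Write $\nu\sim s$ if $\nu$ is adjacent to the check node at $s$. For each $v$ there are $l$ such nodes, at least $m$ apart. Together with (5), this gives
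$$\epsilon\sum_{\nu\sim s}\Gamma_\nu\le C,\qquad\epsilon\sum_\nu\Gamma_\nu b_\nu\le Cd.\tag{7}$$

Condition (E) gives one more bound. Expand $g$ as a sum of one-step decrements of $Q$. For an integer $n\ne0$, a given decrement occurs in $g(s+nt)$ only for $t$ in an interval of at most $d$ integers. Hence, if $\zeta\le\delta$,
$$\frac1k\sum_vg(s+nt_v)\le2\delta\,Q\bigl(s+\min(nm,2nm)\bigr).\tag{8}$$
By (4) and (5), it follows that $h_d\le4l^2\delta$. In particular, the largest step $H=\sup_sh_1(s)$ satisfies $H\le4l^2(\zeta+1/m)$.

### C. The area inequality

**Lemma 3.** *For every $s$,*
$$\Phi(s):=\sum_ex_e(s)y_e(s)-\bigl[Q(s)-1+X(s)\bigr]-\epsilon\sum_v\prod_iy_{v,i}(s+it_v)\le CH^2 .$$

*Proof.* Take $d=1$. The increment of $x_ey_e$ is $\frac12(y_e+y_e^+)a_e+\frac12(x_e+x_e^+)b_e$.

Along the segment from $x$ to $x^+$, the function $Q-1+X$ has nonpositive third derivative. By the trapezoid rule, its increment is at least $\sum_e\frac12(y_e+y_e^+)a_e$.

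Along the segment from $y$ to $y^+$, the function $\epsilon\prod_iy_i$ at a node $\nu$ has third derivative at most $\epsilon8^{5-N_\nu}b_\nu^3$. Its increment is therefore at least $\sum_i\frac12(x_i+x_i^+)b_i-CH^2\epsilon\Gamma_\nu b_\nu$.

Sum these inequalities over all check and variable nodes at positions less than $s$. Every edge of such a check node belongs to such a variable node, and all messages vanish at $-\infty$. Thus $\Phi(s)\le CH^2\epsilon\sum_\nu\Gamma_\nu b_\nu$, and (7) applies. ∎

### D. Contraction in the tails

For $s\ne s'$, let $K(s,s')=\epsilon\sum_{\nu\sim s,s'}\prod\hat y$, where the product runs over the other $l-2$ edges of $\nu$. Put $K(s,s)=0$ and
$$(T\phi)(s)=\sum_{s'}K(s,s')w(s')\phi(s').$$
The kernel $K$ is symmetric. By (4), (5) and (7), $h\le Th$ and $T\mathbf 1\le C$. For an integer $B$, write $I_n=\{s\in\mathbb Z:|s|\le(B+n)m\}$.

**Lemma 4.** *If $l_0$ is a sufficiently large constant, $B$ is sufficiently large in terms of $l_0$, and $\zeta,1/k,1/m$ are sufficiently small, then $T\mathbf 1_{I_0^c}\le0.9$ on $I_0^c$. If $l<l_0$, then also $X(Bm)\ge l-1$.*

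*Proof.* By (6), the neighbors of $s$ with $|u|\ge Bm/2$ contribute at most $C(e^{-cB}+le^{-cl})$ to $T\mathbf 1_{I_0^c}(s)$. There are at most $k\min(l,B+1)$ other neighbors, and their edges outside $I_0$ lie to the right of $Bm$. By Lemma 2(a), the total is at most $C(Be^{-cB}+l^2e^{-cl})$. This settles the case $l\ge l_0$.

Now let $l<l_0$, and take $B\ge l_0$. For $s<-Bm$ we have $T\mathbf 1(s)\le2l^2X(s+(2l+1)m)$, which is small for large $B$.

Since $X\le l$, some $s\in[0,Bm]$ satisfies $X(s+2lm)-X(s-2lm)\le C/B$. Put $\Lambda=X(s)\ge1/8$. Every $y_e$ in this window equals $1-e^{-\Lambda}+O(1/B+1/k)$. It follows that $\Phi(s)=\varphi(\Lambda)+O(1/B+1/k)$, where
$$\varphi(\Lambda)=1-(1+\Lambda)e^{-\Lambda}-\frac{\Lambda(1-e^{-\Lambda})}{l}=e^{-\Lambda}\sum_{n\ge2}\Bigl(1-\frac nl\Bigr)\frac{\Lambda^n}{n!}.$$
The series shows that $\Lambda^{-l}e^\Lambda\varphi(\Lambda)$ is decreasing. Also, $l\varphi(l-1)=1-(l^2-l+1)e^{1-l}>0$. So $\varphi\ge c$ on $[1/8,l-1]$.

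Lemma 3 and the bound $H\le4l^2(\zeta+1/m)$ now force $\Lambda>l-1$. To the right of $Bm$ we therefore have
$$T\mathbf 1_{I_0^c}\le l(l-1)w(Bm)\le\frac{l(l-1)e^{1-l}}{(1-\epsilon)^2}<0.9.\qquad∎$$

Fix $l_0$ and $B$, and put $\|\phi\|_w^2=m^{-1}\sum_sw(s)\phi(s)^2$. By symmetry of $K$ and the Cauchy–Schwarz inequality, $T$ has norm at most $C$ in $\|\cdot\|_w$, and its restriction to $I_0^c$ has norm at most $0.9$. The same holds in the supremum norm. In either norm, for $\phi$ of finite norm,
$$0\le\phi\le T\phi+\psi\quad\Longrightarrow\quad\|\phi\|\le C\bigl(\|\phi\mathbf 1_{I_0}\|+\|\psi\|\bigr).\tag{9}$$
In particular, $\sup h\le C\max_{I_0}h$.

## IV. Small-Scale Behavior of a Front

With only $k$ strides, equidistribution gives no information below the scale $m/k$. We use it once, at a coarse scale, and then descend to $d=1$ by means of (D).

### A. The coarse scale

**Lemma 5.** *There is an absolute constant $A\ge1$ such that, if $\zeta+1/k\le\delta/A$, then $\delta/A\le h_d\le A\delta$ on $I_5$.*

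*Proof.* The node attached to $s\in I_5$ by an edge $(v,i)$ has $N_\nu\ge i-B-5$. By (4), (5) and (8),
$$h(s)\le C\delta\sum_i8^{-i}\Bigl(i+\sum_{n=1}^lQ(s+nm)\Bigr)\le C\delta.$$

For the lower bound, let $\mu$ be uniform on $\{t\in\mathbb Z:m\le|t|<2m\}$. Since $\mu*\mu\ge1/(4m)$ on $|t|\le m/2$, there is an absolute $n$ with $\mu^{*n}\ge c/m$ on $|t|\le(2B+6)m$.

For $|s|\le(B+5+2n)m$, Lemma 2(b), (4) and (5) give
$$g(s)\ge ch(s)\ge\frac ck\sum_v\bigl(b_{v,1}(s+t_v)+b_{v,0}(s-t_v)\bigr)\ge c\,(\mu*g)(s)-C(\zeta+1/k).$$
The last step uses (E) and the fact that $g$ is a difference of two monotone functions with values in $[0,1]$.

Iterate this inequality $n$ times. For large $B$,
$$\sum_{I_1}g\ge d\bigl(Q(-Bm)-Q(0)\bigr)\ge cd .$$
We obtain $h\ge g\ge c\delta-C(\zeta+1/k)$ on $I_5$. ∎

### B. A Poincaré inequality

For $\phi:I_2\to\mathbb R$, let
$$\mathcal D(\phi)=\frac1{km}\sum_v\ \sum_{s:\ s,\,s+t_v\in I_2}\bigl(\phi(s+t_v)-\phi(s)\bigr)^2 .$$

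**Lemma 6.** *Let $\delta$ be sufficiently small. If $|\phi|\le1$ and the total variation of $\phi$ is at most $\delta^{-3/2}$, then*
$$\frac1{m^2}\sum_{s,s'\in I_0}\bigl(\phi(s)-\phi(s')\bigr)^2\le C\delta^{-1/40}\,\mathcal D(\phi)+C\delta^2 .$$

*Proof.* Let $n=\lceil\delta^{-1/100}\rceil$ and $\varrho=\lceil m\delta^4\rceil$. Let $\Sigma$ be a sum of $n+1$ independent steps. Each of the first $n$ is $0$ with probability $1/2$, and otherwise is $\pm t_v$ with uniform sign and uniform $v$. The last is the difference of two independent uniform elements of $\{0,\dots,\varrho-1\}$.

The two kinds of steps have characteristic functions $\psi_1,\psi_2$ with values in $[0,1]$, where
$$\psi_1(\omega)=1-\frac1k\sum_v\sin^2(\pi\omega t_v),\qquad\psi_2(\omega)\le(2\varrho\omega)^{-2}.$$
For $|j|\le2Bm$, split
$$\Pr(\Sigma=j)=\int_{-1/2}^{1/2}\psi_1^n\psi_2\cos(2\pi j\omega)\,d\omega$$
into three ranges.

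- On $|\omega|\le1/(12Bm)$ the cosine is at least $1/2$. On the subinterval $|\omega|\le1/(12Bm\sqrt n)$, so are $\psi_1^n$ and $\psi_2$. This range contributes at least $c/(m\sqrt n)$.
- On $1/(12Bm)<|\omega|\le\delta^{-9}/m$ we have $1-\psi_1\ge c\delta^{9/1000}$. This is immediate below $1/(4m)$ and follows from (D) above it. The absolute contribution is at most $2m^{-1}\delta^{-9}\exp(-c\delta^{-1/1000})$.
- The remaining frequencies contribute at most $\delta/m$ in absolute value, by the bound on $\psi_2$.

Thus $\Pr(\Sigma=j)\ge c/(m\sqrt n)$, and the left side of the lemma is at most
$$\frac{C\sqrt n}{m}\ \mathbb E\sum_{s:\ s,\,s+\Sigma\in I_0}\bigl(\phi(s+\Sigma)-\phi(s)\bigr)^2 .$$

Reorder the steps as follows: take a nonnegative step whenever the partial sum is at most $\Sigma$, and a negative step otherwise. This order does not depend on $s$, and it keeps the path from $s$ to $s+\Sigma$ inside $I_2$.

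Apply the Cauchy–Schwarz inequality along the path. The small step has length at most $m\delta^4$, so its squared differences sum to at most $2m\delta^{5/2}$. The expectation is therefore at most $(n+1)\bigl(nm\mathcal D(\phi)+2m\delta^{5/2}\bigr)$. Since $n^{5/2}\le C\delta^{-1/40}$, the lemma follows. ∎

### C. Comparing two scales

The next lemma is the main step. It says that a front with the right increments at scale $d$ is almost linear inside most windows of length $d$.

**Lemma 7.** *Let $\delta$ and $1/k$ be sufficiently small, and suppose that $\delta/(2A)\le h_d\le2A\delta$ on $I_4$. Then, for every integer $0\le d'\le d$,*
$$\frac1m\sum_{s\in I_5}\Bigl(h_{d'}(s)-\frac{d'}d\,h_d(s)\Bigr)^2\le\delta^{3.2}.$$

*Proof.* By (9), $\sup h\le C\delta$. By (5), $wh\le Cg$, and so $\|h\|_w\le C\delta$.

Mark quantities at scale $d'$ with a prime, and define
$$p_e=\frac{a_e'}{a_e}-\frac{d'}d,\qquad q_e=\frac{b_e'}{b_e}-\frac{d'}d ,$$
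with value $0$ if the denominator vanishes. Both lie in $[-1,1]$ by monotonicity. Put $F(s)=\sum_ea_e|p_e|$ and $Z=\|F\|_w/\delta$. Since $|h_{d'}-(d'/d)h_d|\le F\le h$ and $w\ge c$ on $I_5$, it suffices to bound $Z$.

*Step 1: reduction to $I_0$.* Equations (4) at the two scales give
$$a_ip_i=\sum_{j\ne i}V_{ij}b_jq_j+\rho_i,\qquad b_eq_e=\sum_{f\ne e}W_{ef}a_fp_f+\sigma_e,\tag{10}$$
where $\rho_i=\sum_j(V'_{ij}-V_{ij})b'_j$ and $\sigma_e=\sum_f(W'_{ef}-W_{ef})a'_f$. Comparing the products that define $V$ and $V'$, and using $W_{ef}\le W'_{ef}\le e^{2h}W_{ef}$, we get
$$|\rho_i|\le\epsilon\sum_{\substack{j,n\ne i\\ j\ne n}}b_jb_n\prod_{o\ne i,j,n}y_o^+\le\epsilon8^{5-N_\nu}b_\nu^2,\qquad|\sigma_e|\le C\delta b_e.\tag{11}$$

Let $R(s)=\sum_e|\rho_e(s)|$. By (7), $R\le C\delta^2$ and $\sum_swR\le C\delta d$. Hence $\|R\|_w\le C\delta^2$.

By (10), $b_e|q_e|\le w(F+C\delta h)$, and therefore $F\le T(F+C\delta h)+R$. Now (9) gives
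$$Z^2\le\frac Cm\sum_{I_0}(F/h)^2+C\delta^2.\tag{12}$$

*Step 2: an energy identity.* Define $E\ge0$ by
$$m\delta^2E=\sum_\nu\sum_{i\ne j}V_{ij}b_ib_j(p_i-q_j)^2+\sum_s\sum_{e\ne f}W_{ef}a_ea_f(q_e-p_f)^2 .$$
The sums converge because $\sum_{\rm edges}ab\le\sum_swh^2<\infty$.

Expand the squares, using (4), (10) and the symmetry of $V$ and $W$. The first sum equals $\sum_{\rm edges}[ab(q^2-p^2)+2bp\rho]$. The second equals $\sum_{\rm edges}[ab(p^2-q^2)+2aq\sigma]$. The main terms cancel, leaving
$$m\delta^2E=2\sum_{\rm edges}(bp\rho+aq\sigma).\tag{13}$$

*Step 3: the energy is small.* First,
$$\sum_{\rm edges}a|q\sigma|\le C\delta\sum_swh(F+C\delta h)\le Cm\delta^3(Z+\delta).$$
For the other term, put $\lambda=\delta^{1/3}<1/10$ and distinguish two kinds of variable nodes.

Suppose that all inputs of $\nu=(v,u)$ satisfy $y_j^+\ge\lambda$. Lemma 2(a) gives $u\ge-Cm\log(1/\delta)$, so $S_\nu\le C\log(1/\delta)$. Hence
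$$\beta:=\sum_{j\ne i}b_j/y_j^+\le C\delta^{2/3}\log(1/\delta)\le1.$$
We have $a_i\ge x_i^+(1-e^{-\beta})\ge x_i^+\beta/2$, while (11) gives $|\rho_i|\le x_i^+\beta^2$. So $|\rho_i|\le2\beta a_i$. The total contribution of these nodes to (13) is at most
$$C\delta^{2/3}\log(1/\delta)\sum_swhF\le Cm\delta^{8/3}Z\log(1/\delta).$$

At every other node, fix an edge $j_0$ with $y_{j_0}^+<\lambda$. Multiply the first bound in (11) by $b_i$, and separate the terms according to whether $j_0\in\{i,j,n\}$. This gives
$$\sum_ib_i|\rho_i|\le C\delta^2\epsilon\Gamma_\nu\,(\lambda b_\nu+b_{j_0}).$$
By (7), the first term sums to at most $C\delta^2\lambda d$.

The edge $j_0$ lies at a negative position, so (6) gives $\Gamma_\nu\le C2^{-j_0}$. For each edge type, telescoping along residue classes modulo $d$ gives $\sum_sb_e\mathbf 1\{y_e^+<\lambda\}\le\lambda d$. So the second term also sums to at most $C\delta^2\lambda d$.

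Altogether,
$$E\le C\bigl(\delta^{2/3}Z\log(1/\delta)+\delta^{4/3}\bigr).\tag{14}$$

*Step 4: the energy controls $Z$.* On $I_4$, Lemma 2 gives $W_{ef}\ge c$. By (4) and (6), $a_e\le C\delta/k\le h/4$ there. Hence $b_e\ge c\delta$ on $I_4$.

For $s\in I_4$ put $\alpha_e=a_e/h$ and $\phi=h_{d'}/h_d-d'/d=\sum_e\alpha_ep_e$. Let
$$G=\sum_e\alpha_e\bigl[(p_e-\phi)^2+(q_e-\phi)^2\bigr]=\sum_{e,f}\alpha_e\alpha_f(q_e-p_f)^2.$$
Because $\alpha_e\le1/4$, the diagonal of the last sum is at most $G/2$. The check node part of the energy therefore gives $m^{-1}\sum_{I_4}G\le CE$.

Let $s,s+t_v\in I_2$. The edges $0,1,2$ of the node $(v,s)$ lie in $I_4$. At this node $V_{ij}\ge c/k$, so edges $0$ and $1$ have $\alpha\ge c/k$. Write
$$\phi(s)-\phi(s+t_v)=\bigl(\phi(s)-q_0\bigr)+(q_0-p_2)+(p_2-q_1)+\bigl(q_1-\phi(s+t_v)\bigr).$$
After squaring and summing with weight $1/(km)$, the outer terms are controlled by $G$. The middle terms are controlled by the variable node part of the energy. Thus $\mathcal D(\phi)\le CE$.

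On $I_2$, both $h_d$ and $h_{d'}$ have total variation at most $C$, by Lemma 2(b). So $\phi$ has total variation at most $C/\delta$, and Lemma 6 applies.

It remains to control the mean of $\phi$. For every $0\le j\le d$, telescoping gives
$$\sum_{I_0}h_j=j\bigl(X(Bm+1)-X(-Bm)\bigr)+O(d\delta).$$
Hence $\sum_{I_0}h\phi=O(m\delta^2)$, and the $h$-weighted mean of $\phi$ on $I_0$ is $O(\delta)$. These weights are comparable to uniform ones. Lemma 6 therefore yields
$$\frac1m\sum_{I_0}\phi^2\le C\delta^{-1/40}E+C\delta^2 .$$

Finally, $F/h\le|\phi|+\sqrt G$, so (12) gives $Z^2\le C\delta^{-1/40}E+C\delta^2$. Combining this with (14),
$$Z\le C\delta^{2/3-1/40}\log(1/\delta).$$
Since $2/3-1/40>0.6$, the lemma follows for small $\delta$. ∎

### D. Descent to a single position

**Proposition 1.** *For suitable absolute constants $\zeta,k_0,m_0$, every front with $\zeta$-admissible strides, $k\ge k_0$ and $m\ge m_0$ satisfies $H\le C/m$.*

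*Proof.* Let $\delta_0$ be a small constant, and let $d_0$ be the largest power of two not exceeding $\delta_0m$. Choose $\zeta,k_0,m_0$ so that the preceding lemmas apply, with Lemma 5 applying at $d_0$. Put $J_d=\{s:|s|\le(B+4)m+d\}\subset I_5$. At $d=d_0$, the values of $h_d/\delta$ on $J_d$ lie in $[1/A,A]$.

Suppose that they lie in $[1/(2A),2A]$ for some power of two $d$ with $2\le d\le d_0$. Let $n=\lfloor d\delta^{1/20}\rfloor\le d/2$. For $s\in J_{d/2}$, monotonicity gives
$$\max_{s\le s'\le s+n}h_{d/2-n}(s')\ \le\ h_{d/2}(s)\ \le\ \min_{s-n\le s'\le s}h_{d/2+n}(s').$$
Each range of $s'$ consists of $n+1\ge m\delta^{1.05}$ points of $J_d$. By Lemma 7, each contains a point at which the corresponding $h_{d/2\pm n}$ differs from $(1/2\pm n/d)h_d$ by at most $\delta^{1.075}$.

Passing from $d$ to $d/2$ therefore enlarges the range of $h_d/\delta$ by at most $C\delta^{1/20}$ at either end. Over all dyadic scales these changes sum to at most $C\delta_0^{1/20}$, which is below $1/(2A)$ for small $\delta_0$.

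The induction thus reaches $d=1$. Hence $h_1\le2A/m$ on $I_0$, and (9) completes the proof. ∎

## V. Threshold Comparison

### A. Proof of Theorem 1(a) and Corollary 1

*The limit of a front.* At $+\infty$ a front tends to a constant solution with $x_e\le\epsilon<y_e$. For fixed $v$, neither $x_{v,i}y_{v,i}$ nor $(1-x_{v,i})(1-y_{v,i})=Q$ depends on $i$. So $x_{v,i}$ and $y_{v,i}$ are the smaller and larger roots of one quadratic. The equation $(1-y_v)(1-\epsilon y_v^{l-1})=Q$ then shows that they do not depend on $v$ either.

Call the common value $x_\infty$. By (2), Lemma 3 and Proposition 1,
$$\epsilon=\bar\epsilon(x_\infty),\qquad U(x_\infty)\le C/m^2 .$$

*Location of the limit.* Put $\Lambda_l=l-1$ for $l<l_0$. For $l\ge l_0$ put $\Lambda_l=cl$, with $c\le1/2$ taken from Lemma 2(a). By Lemmas 2 and 4, $x_\infty$ lies in $J=[\Lambda_l/r,1/k]$.

So does $x^{\rm MAP}$. Indeed, (2) gives $U(1/k)<0$ and
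$$l\,U\bigl((l-1)/r\bigr)\ge1-\frac{(l^2-l+1)e^{1-l}}{1-1/k}>0,$$
so that $(l-1)/r<x^{\rm MAP}<1/k$.

Let $D=\bar y-(l-1)x\bar y'$. Then $U'=-kD$ and $\bar\epsilon'=D/\bar y^{\,l}$. On $J$, provided $l_0$ was chosen large enough,
$$1-D\le\frac{(1+(l-1)\Lambda_l)e^{-\Lambda_l}}{(1-1/k)^2}\le\frac34 .$$

*Lower bound.* If $x_\infty\ge x^{\rm MAP}$, then $\epsilon\ge\epsilon^{\rm MAP}$. Otherwise $U(x_\infty)\ge k(x^{\rm MAP}-x_\infty)/4$. Since $\bar y$ is increasing and $kx^{\rm MAP}\ge2/3$,
$$\frac{\epsilon}{\epsilon^{\rm MAP}}\ge\frac{x_\infty}{x^{\rm MAP}}\ge1-6U(x_\infty).$$
Every front thus has parameter at least $(1-C/m^2)\epsilon^{\rm MAP}$. With Lemma 1, this proves the lower bound in (3).

*Upper bound.* Take $x$ slightly above $x^{\rm MAP}$ and let $\epsilon=\bar\epsilon(x)$, so that $U(x)<0$. On the finite protograph define
$$\Psi=\sum_{\rm edges}x_ey_e-\sum_{\rm checks}(Q-1+X)-\epsilon\sum_{\rm variables}\prod_iy_i .$$
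The constant state $(x,\bar y(x))$ has $\Psi=LU(x)+O(1)$ as $L\to\infty$, which is negative for large $L$.

At this state the right sides of (1) do not exceed the left sides. Updating all messages simultaneously therefore produces a decreasing sequence. By monotonicity, the same inequalities hold on the segments between consecutive iterates. They say precisely that $\nabla\Psi\ge0$ there.

So $\Psi$ never increases, and the limit is a solution with $\Psi<0$, which is nonzero. Letting $x\downarrow x^{\rm MAP}$ proves the upper bound.

*Corollary 1.* By (2) and the location of $x^{\rm MAP}$,
$$k\epsilon^{\rm MAP}\ge kx^{\rm MAP}\ge1-Cle^{-l}.$$
Choose $l$ and $m$ so that the loss here and the loss in (3) are each at most $\eta/2$, and take $L\ge2lm/\eta$. ∎

### B. Proof of Theorem 2

Since $\epsilon^*(\mathbf t)\le\epsilon^{\rm MAP}<1/k$, a front $(x,y)$ exists. Its parameter $\epsilon_0$ satisfies $\epsilon\le(1-\Delta/2)\epsilon_0$. For small constants $c',c''$, put
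$$\eta=c'\Delta,\qquad d=\lfloor c''\eta m\rfloor\ge1,\qquad\tilde y_e=1-e^{-\eta}(1-y_e).$$
We claim that one iteration at parameter $\epsilon$ takes $\tilde y(\cdot)$ below $\tilde y(\cdot-d)$.

Let $x_e(s-d)+\kappa_e(s)$ be the variable node output at $s$ for inputs $\tilde y$ and parameter $\epsilon_0$. Then $\kappa_e\ge0$. We have $\tilde y_e-y_e\le\eta\min(1,w)$, and $\tilde y_e\le1/4$ at negative positions. A product that omits two edges of a node $\nu\sim s$ contains one of the edges $0,1,2$, and these lie at positions $\le s+4m$. Proposition 1 and (7) therefore give
$$\sum_e\kappa_e(s)\le Cd/m+C\eta\min\bigl(1,\eta+X(s+4m)\bigr).$$

At parameter $\epsilon$, the output is at most $(1-\Delta/2)x_e(s-d)+\kappa_e(s)$. The function $-\log(1-x)$ is convex and has derivative at most $2$ on $[0,1/k]$. So the claim follows if
$$2\sum_f\kappa_f(s)\le\eta+\tfrac\Delta2\,y_e(s-d).$$
Fix a large constant $B'$. For $s\le-B'm$, the left side is at most $\eta$ when $c',c''$ are small. For $s>-B'm$, Lemma 2(b) gives $y_e(s-d)\ge c$, and the inequality holds for small $c'$. This proves the claim.

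Since $\bar\epsilon$ is increasing on $[x_\infty,1/k]$, uncoupled density evolution at $\epsilon$ converges to a value at most $x_\infty$. It dominates the coupled iteration, and $\tilde y_e(\infty)>\bar y(x_\infty)$. After a number of iterations independent of $L$, the messages of the terminated chain thus lie below a translate of $\tilde y$ that is also independent of $L$.

After $L/d+O(1)$ further iterations, all of them are at most $2\eta\le1/4$. From then on, each iteration replaces their maximum $Y$ by at most $lY^{l-1}\le3Y/4$. Since $d\ge cm\Delta$, the theorem follows. ∎

## VI. Conclusion & Outlook

For the protographs $[\,l\ \cdots\ l\,]$ with sufficiently many columns, a time-invariant choice of delays is enough for threshold saturation on the BEC. Most stride vectors work, the relative gap is $O(m^{-2})$ uniformly in the degrees, and the ensembles approach capacity as $l$ grows.

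The constant $k_0$ has not been computed, and the value given by this proof is very large. In particular, the base matrix $[3\ 3]$ is not covered. Treating it would require a numerical replacement for the coarse-scale estimates and much sharper exponents in Lemma 6. General symmetric channels and finite-$M$ scaling laws for strided ensembles also remain open.
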